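# A Surveillance Game between a Team of Differential Drive Robots and an Omnidirectional Agent: The Case of Nearly Equal Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Differential Drive Robot (DDR) must slow down to turn, so an Omnidirectional Agent (OA) can leave its sensing range without being faster. We ask how many cooperating robots make up for this handicap. The robots move in the obstacle-free plane, have a fixed detection radius, choose their initial poses and share their observations. Collisions are ignored. At equal speeds, the OA escapes any $n$ robots within time $\exp(Cn)$, while for large $n$ the robots can delay the escape until time $\exp(n^{1/q})$, where $q$ is an absolute constant. At speed ratio $1-\varepsilon$, with $\varepsilon$ small, the least team that watches the OA forever has between $c\log(1/\varepsilon)$ and $\log^q(1/\varepsilon)$ members. At ratio $1+\varepsilon$, the same bounds hold for the least team that lasts as long as one omnidirectional pursuer. The team size is therefore polylogarithmic in all three regimes. We do not determine the best exponent.

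## 1. Introduction

Keeping a moving target within sensing range is a basic job for a mobile robot. Saavedra and Ruiz [1] studied it as a game between one DDR and a faster OA, complementing the analysis of a slower OA in [2]. The singular surfaces in both works come from the way a DDR divides its wheel speed between advancing and turning. Cooperation among several DDRs is posed in [1] as a problem for future work.

The cost of turning matters most when the speeds are close. An omnidirectional pursuer watches an equally fast OA forever by copying its motion, whereas a DDR loses ground at every zigzag. Adding robots seems to be of limited use, because a robot that has fallen behind has no spare speed with which to return.

We show that cooperation is much more effective than this suggests. Two lagging robots can move to opposite sides of the OA, so that a turn brings one of them back at the other's expense. Organized over many scales, this exchange gives a surveillance time that grows faster than every power of the team size. We also give an evasion strategy showing that the growth is at most exponential.

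### 1.1. Previous work

Surveillance games with a circular detection region go back at least to Lewin and Breakwell [3]. For one DDR, Murrieta-Cid et al. [4] studied the speed needed to track an OA, and [1, 2] studied time-optimal play.

The closest work on teams is by Rubio and Ruiz [5], who find the value for two omnidirectional pursuers and a faster evader. Braun et al. [6] give partial results for two agile pursuers and a turn-limited evader. Bopardikar et al. [7] use teams of turn-limited pursuers to confine an evader. We know of no earlier polylogarithmic upper bound, or unbounded lower bound, on the number of DDRs needed for surveillance.

We use several classical ideas:

- Parallel pursuit of a surrounded evader is due to Pshenichnyi [8].
- Evasion by induction on the pursuers appears in [9, 10].
- Choosing signs against a quadratic potential comes from balancing games [11].
- Pairing counters of equal rank is familiar from liar games [12].

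Our wheel controls extend constant-distance tracking [4] from a circle to a curve of variable curvature.

### 1.2. Main contributions

For the model of Section 2, with a fixed detection radius, we prove the following.

1. An equally fast OA escapes $n$ DDRs in time $e^{O(n)}$.
2. A team of $\log^{O(1)}(1/\varepsilon)$ DDRs watches an OA of speed ratio $1-\varepsilon$ forever.
3. At speed ratio $1+\varepsilon$, matching one omnidirectional pursuer takes at least logarithmically many and at most polylogarithmically many DDRs in $1/\varepsilon$.

## 2. Problem definition

We identify the plane with $\mathbb C$, write $a\cdot b$ for the Euclidean inner product, and put $x_+=\max\{x,0\}$. We choose units in which the half-axle and the maximum wheel speed equal one. Robot $j$ has position $Q_j$ and heading $\psi_j$, and the kinematics of [1] become

$$\dot Q_j=\nu_je^{i\psi_j},\qquad |\nu_j|+|\dot\psi_j|\le1. \tag{1}$$

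The OA has position $E$, with $E(0)=0$ and $|\dot E|\le\rho_v$. It escapes when $|E-Q_j|>r$ for every $j$.

The robots choose their initial poses. All of them know the OA's position while at least one detects it, and the OA knows their positions. There are no obstacles, and players may overlap.

Let $T_n(\rho_v)$ be the supremum of the surveillance times that $n$ robots can guarantee with a nonanticipative strategy. The strategies that prove our bounds use memory and sampled positions. Neither side needs the other's current control.

## 3. Overview of the solution

**Theorem 1.** *There is an absolute constant $q$ with the following property. For each $r>0$ there are $c,C>0$ such that, for all sufficiently large $n$ and sufficiently small $\varepsilon>0$:*

*(a) $\exp(n^{1/q})\le T_n(1)\le\exp(Cn)$.*

*(b) For $\rho_v=1-\varepsilon$, the least number of robots that can watch the OA forever lies between $c\log(1/\varepsilon)$ and $\log^q(1/\varepsilon)$.*

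*(c) For $\rho_v=1+\varepsilon$, the least $n$ with $T_n(\rho_v)\ge r/\varepsilon$ satisfies the same bounds.*

The time $r/\varepsilon$ in (c) is the value for one optimally placed omnidirectional pursuer of unit speed. The theorem follows from two propositions.

**Proposition 2.** *For every $r>0$ there is $C$ such that $T_n(1)\le e^{Cn}$ for all $n\ge1$.*

**Proposition 3.** *Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. Suppose that the OA has speed exactly one and that the bound in (1) is $1+\varepsilon$. Then $L^{O(1)}$ robots can ensure that, at all times, one of them is within distance $L^{O(1)}$ of the OA.*

Section 4.1 proves Proposition 2. The strategy for Proposition 3 has four parts.

I. Each robot follows a nominal path, and the ground it loses by turning is recorded in vectors called *tokens*. A robot without tokens is near the OA (Section 4.6).

II. If the OA zigzags without changing its overall direction, cutting its corners removes new tokens (Section 4.3).

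III. If its direction changes, opposite lateral displacements shrink one token of a pair and enlarge the other. This keeps the number of tokens small (Sections 4.4 and 4.5).

IV. Tokens that survive a large amount of turning are removed by surrounding the OA (Lemma 6).

A team with more robots than live tokens always has a member near the OA.

## 4. Motion strategies

### 4.1. The evader's strategy

We prove Proposition 2. Notation here is local to this subsection, and constants may depend on $r$.

The OA runs at unit speed along a polygon, with current direction $v=e^{i\phi}$. The *lag* of robot $j$ is $d_j=-(Q_j-E)\cdot v$, and its lateral offset is $y_j=(Q_j-E)\cdot iv$. On a straight segment, (1) gives

$$\dot d_j=1-\nu_j\cos(\psi_j-\phi)\ge\max\{|\dot\psi_j|,\,1-|\cos(\psi_j-\phi)|\}. \tag{2}$$

A turn by $\vartheta$ replaces $d_j$ by $d_j\cos\vartheta-y_j\sin\vartheta$.

**Watches.** A robot with positive lag may be *watched*, with a threshold $\alpha_j\le1/10$. Before each turn, the OA tests $\alpha_j|y_j|<d_j$ for the watched robots, oldest watch first. At the first failure, it abandons everything begun since that watch was set. It then makes an *alarm turn* of size $5\alpha_j$ away from robot $j$. This multiplies $d_j$ by at least $\cos5\alpha_j+\alpha_j^{-1}\sin5\alpha_j\ge4$.

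**Zigzags.** Fix $\beta\le1/100$ and put $D=2r+2$ and $\theta=c\beta^2/n$, with $c$ small. A zigzag targets a robot that is within range, say robot 1. The OA repeatedly turns by $\pm\theta$ and runs straight for time $1/\theta$, until $d_1\ge D$ at the end of a segment.

For each watched robot, let $M_j$ be the sum of $\alpha_j(y_j/d_j)\sin\vartheta$ over the turns of this zigzag. Each term has size at most $\theta$. Put

$$\Phi=d_1-\frac1{400n\theta}\sum_jM_j^2.$$

The OA chooses each sign so that the part of the change in $\Phi$ that is odd in $\vartheta$ is nonnegative. A turn then lowers $\Phi$ by at most $D\theta^2/2+\theta/400\le\theta/200$.

During two consecutive segments, robot 1 either rotates by at least $\theta/4$ or is misaligned by at least $\theta/4$, modulo $\pi$, throughout one segment. By (2), these segments raise $d_1$ by at least $\theta/40$. After $k$ steps, therefore, $\Phi\ge-r-1+k\theta/200$.

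While $d_1<D$, this gives $k\le C/\theta$ and $M_j^2\le Cn\theta$. Hence a zigzag, complete or interrupted, satisfies

$$|M_j|\le\beta,\qquad \sum\vartheta^2\le\beta^2,\qquad \text{duration}\le Cn^2\beta^{-4}. \tag{3}$$

**Recursion.** For a set $S$ of robots and an integer $\ell\ge0$, we define a procedure $\mathcal P(S,\ell)$ that ends in one of two ways:

- (A) Every robot in $S$ is out of range.
- (B) A robot in $S$ that was earlier within range has lag at least $2^\ell D$.

Its *cost* is $\beta$ times the number of zigzags begun, plus the total size of its alarm turns. We show inductively that the cost is at most

$$V(|S|,\ell)=\beta\,2^{\ell/10}1000^{|S|},$$

provided this number is at most $1/100$.

If no robot in $S$ is within range, stop with (A). Otherwise, if $\ell=0$, one zigzag gives (B).

For $\ell\ge1$, first run $\mathcal P(S,\ell-1)$, and stop if it gives (A). Otherwise some robot $j$ has lag at least $2^{\ell-1}D$. Watch it with threshold $\alpha_j=10V'$, where $V'=V(|S|-1,\ell)$, while running $\mathcal P(S\setminus\{j\},\ell)$.

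Each turn of this subprocedure has size at most $\alpha_j/10$. It changes $\log d_j$ by at least

$$-(y_j/d_j)\sin\vartheta-2\vartheta^2/\alpha_j^2.$$

By (3) and the cost bound, the total loss is at most $V'/\alpha_j+2(V'/\alpha_j)^2=0.12$. Thus $d_j\ge2^{\ell-2}D>r$ throughout.

An alarm for $j$ therefore gives (B). If there is no such alarm, the subprocedure's outcome is also valid for $S$. The total cost is at most $V(|S|,\ell-1)+51V'\le V(|S|,\ell)$, which completes the induction.

Apply this to all $n$ robots with $\beta=2^{-\ell/10}1000^{-n}/100$. By (3), the procedure takes time

$$T\le Cn^2\,1000^{5n}2^{\ell/2}.$$

Outcome (B) requires $2^\ell D\le r+2T$, which fails when $\ell$ is a sufficiently large multiple of $n$. The OA therefore escapes in time $e^{O(n)}$. ∎

### 4.2. Tokens and streams

For the rest of Section 4, $v=\dot E$ has modulus one, constants are absolute, and $\varepsilon$ is sufficiently small. Put $L=\log(1/\varepsilon)$ and $K=\lceil L^2\rceil$.

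A *token* is a controlled vector $z(t)$ satisfying

$$|v+\dot z|\le1. \tag{4}$$

It represents the position, relative to the OA, of an imaginary omnidirectional pursuer. It may be retired once $|z|\le\varepsilon^2$. The velocities allowed by (4) form a convex set containing

$$0,\qquad (iu-u^2)v\quad(-1\le u\le1),\qquad -2(v\cdot\hat z)_+\hat z\quad(\hat z=z/|z|).$$

The last choice is *parallel pursuit*.

A *schedule* is a sequence of nonoverlapping time intervals $J_0,J_1,\dots$, called slots. They have a common length $k$, and each is announced when it starts. Let $\bar v_j$ be the mean of $v$ on $J_j$, and define

$$g_j=\int_{J_j}|v-\bar v_{j-1}|^2dt,\qquad \Gamma(I)=\sum_{J_{j-1},J_j\subset I}g_j.$$

In a *stream of type $(m,d,\theta,k)$ and spacing $h$*, tokens of length at most $d$ arrive in batches of at most $m$. Each interval $I$ between consecutive batches has $|I|\ge h$ and $\Gamma(I)\ge k\theta^2$, for a given schedule with slot length $k$.

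**Proposition 4.** *There is an absolute constant $a$ such that the following holds with $\Lambda=L^a$. If $1/\Lambda\le\tau\le1/\varepsilon$, a stream of type $(1,1/16,\tau^{-1/2},\tau)$ and spacing $\Lambda^2\tau^2$ can be controlled so that at most $\Lambda$ tokens are alive at any time.*

The proof occupies Sections 4.3–4.5.

### 4.3. Basic maneuvers

**Lemma 5 (cutting corners).** *Fix a schedule with slot length $k$ and a starting time $t_0$.*

*(a) Given a unit vector $\omega$ and $0<\theta\le1$, a token can make a displacement $H$ with $|H|\le k\theta$ and $H\cdot\omega\ge k\theta^2/8$. It has finished once $\Gamma([t_0,t])\ge k\theta^2$.*

*(b) A token can make any prescribed displacement $x$, up to an error $k$. It has finished once $\Gamma([t_0,t])\ge8|x|$.*

*Proof.* Number the slots starting at or after $t_0$ from one. Let $w_0=\omega$, an arbitrary unit vector in case (b), and let $w_j$ be the mean of $v$ on slot $j$. Starting from $w=\omega$ and $S=0$, put

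$$\dot w=(v-w_{j-1})/k,\qquad \dot S=|v-w_{j-1}|^2$$

on slot $j$, and keep both constant between slots. Then $|w|\le1$ and $S\ge\Gamma([t_0,t])$.

For any unit vector $\omega'$, the path

$$H=\tfrac k2(\omega-w)+\tfrac18S\omega'$$

satisfies (4), because $|(v+w_{j-1})/2|\le1-|v-w_{j-1}|^2/8$.

For (a), take $\omega'=\omega$ and stop when $S=k\theta^2$ or $|w-\omega|=\theta$. The bounds follow from $(\omega-w)\cdot\omega\ge|\omega-w|^2/2$. For (b), take $\omega'=x/|x|$ and stop when $S=8|x|$. ∎

**Lemma 6 (surrounding).** *If $d,k\le h$, a stream of type $(m,d,\theta,k)$ and spacing $h$ can be controlled with at most $Cm(1+h/(k\theta^2))$ live tokens.*

*Proof.* Work in cycles, each starting with all lengths at most $11h$. Group the tokens in fours, leaving at most three at rest. By Lemma 5(b), move the members of each group to within $h$ of $\pm10h$ and $\pm10ih$. This is finished once $\Gamma$ reaches $168h$.

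Then use parallel pursuit for time $44h$. Every unit vector makes an angle below $60^\circ$ with some member of a group. The group's total length therefore decreases at rate at least one until a member vanishes.

Each cycle removes a token from every group and receives $O(1+h/(k\theta^2))$ batches. The bound follows. ∎

**Lemma 7 (closing).** *There is a maneuver of duration $(K+1)h$ with the following properties. Suppose a token starts at $z$, where $|z|\le Z$ and $he^{-K/2}\le Z\le h/4$. It ends with length at most $2Z$.*

*Moreover, let $|w|\le1$ and put $\Delta^2=h^{-1}\int|v-w|^2dt$, integrated over the maneuver. If $\Delta<1/100$, there is a unit vector $\alpha$, independent of the token, such that $|\alpha-w/|w||\le5\Delta$ and the final length is at most*

$$(22Z^2/h-z\cdot\alpha)_+.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $iv$, and solve $\dot U=-\Pi U/h$ from the identity. For time $Kh$, use the velocity $(iu-u^2)v$ with $u=-(Uz\cdot iv)/h$. Then use parallel pursuit for time $h$.

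The first stage ends at $Uz-\int u^2v\,dt$. Since $\frac d{dt}|Uz|^2=-2hu^2$, we have $\|U\|\le1$ and $\int u^2dt\le Z^2/(2h)$. This proves the first claim.

Assume $\Delta<1/100$ and put $\omega=w/|w|$, so that $|v-\omega|\le2|v-w|$. Completing a square gives

$$\frac d{dt}|U\omega-\omega|^2\le\frac{|\Pi\omega|^2}{2h}\le\frac{|v-\omega|^2}{2h}.$$

Thus the final matrix satisfies $|U\omega-\omega|\le\sqrt2\Delta$. Reversing time gives the same bound for $U^T$, so $|U^TU\omega-\omega|\le3\Delta$.

Since $\det U=e^{-K}$, there are unit vectors $\alpha,\beta$ with $\alpha\cdot\omega\ge0$ and

$$Uz=\sigma_1(z\cdot\alpha)\beta+\sigma_2(z\cdot i\alpha)i\beta,\qquad 0<\sigma_2\le\sigma_1\le1,\quad\sigma_2\le e^{-K/2}.$$

We have $(1-\sigma_2^2)|\omega\cdot i\alpha|\le3\Delta$, and hence $|\alpha-\omega|\le5\Delta$. The estimate on $U\omega$ also gives $\sigma_1\ge0.98$ and $|\beta-\omega|\le0.1$.

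The first stage ends within $\kappa=2Z^2/h$ of $\sigma_1(z\cdot\alpha)\beta$. If $z\cdot\alpha\ge5\kappa$, the token's direction then has inner product at least $0.9$ with $\omega$. Parallel pursuit can shorten it by at least $2h(0.9-2\Delta)>2Z$, so it vanishes. Otherwise its length is at most $|z\cdot\alpha|+\kappa\le11\kappa-z\cdot\alpha$. ∎

### 4.4. A counting game

We first need an averaging inequality. Let $f(x)=\min\{x,1\}$ and, for $\zeta>0$, define

$$f_\zeta(x)=\tfrac12f(x+\zeta x^{2/3})+\tfrac12f\big((x-\zeta x^{2/3})_+\big).$$

**Lemma 8.** *There is a probability measure $\mu$ on $(0,(1+\zeta)^3]$ such that*

$$f_\zeta(x)\le\int f(x/u)\,d\mu(u)\quad(x\ge0),\qquad \int\log u\,d\mu(u)\ge\tfrac1{100}\min\{1,\zeta^2\}.$$

*Proof.* Define $x_-<1<x_+$ by $x_\pm\mp\zeta x_\pm^{2/3}=1$. Substitution shows that $1/x_-\le x_+\le(1+\zeta)^3$. Consequently,

$$\frac{d\log(x_-x_+)}{d\log\zeta}=\frac{3(x_+-1)}{x_++2}-\frac{3(1-x_-)}{x_-+2}\ge0.$$

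We construct a continuous, concave, nondecreasing function $\hat f\ge f_\zeta$ with $\hat f(0)=0$ and $\hat f=1$ on $[x_+,\infty)$. Such a function equals $\int f(x/u)\,d\mu(u)$ for the probability measure $d\mu=-u\,d\hat f'(u)$. Moreover,

$$I:=\int\log u\,d\mu=\int_0^\infty(f-\hat f)\frac{dx}x.$$

On $[x_-,x_+]$, the function $f_\zeta$ is convex and so lies below its chord.

*Case $\zeta^3\le1/2$.* Here $x_-\ge1/2$ and $x_+\le5/2$. Let $f_1$ be $f$ with its graph over $[x_-,x_+]$ replaced by the chord. Let $f_2=(\zeta x^{2/3}-x)/2$ up to its maximum at $8\zeta^3/27$, and let $f_2$ be constant afterwards. Take $\hat f=\min\{f_1+f_2,1\}$.

The triangle between $f$ and $f_1$ has area $\zeta^2(x_-x_+)^{2/3}/2\ge\zeta^2/2$. Its centroid has abscissa at most $3/2$. Jensen's inequality gives $\int(f-f_1)\,dx/x\ge\zeta^2/3$. On the other hand,

$$\int_0^{x_+}f_2\frac{dx}x\le\frac{\zeta^3}{27}\Big(5+2\log\frac{135}{16\zeta^3}\Big)\le0.32\,\zeta^2.$$

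For the last step, the middle expression divided by $\zeta^2$ is increasing and is below $0.314$ at $\zeta^3=1/2$. Hence $I\ge\zeta^2/100$.

*Case $\zeta^3>1/2$.* Here $x_-<1/2$ and $x_+>2.4$. Take $\hat f=(x+\zeta x^{2/3})/2$ on $[0,x_-]$, followed by the chord from $(x_-,1/2)$ to $(x_+,1)$. This is concave, because the chord has slope below $1/2$. With $\kappa=x_+/x_-$, integration gives

$$2I=\log(x_-x_+)+\frac{\log\kappa}{\kappa-1}-\frac{1-x_-}2.$$

At $\zeta^3=1/2$ we have $x_-x_+>1.2$. At $\zeta=1.4$ we have $x_->0.33$ and $5.2<x_+<5.25$. By monotonicity, for $\zeta\le1.4$,

$$2I\ge\log1.2+\frac{\log16}{15}-0.335>0.03.$$

For $\zeta\ge1.4$, we have $2I\ge\log1.7-0.5>0.03$. ∎

Fix $\eta\in(0,1/2)$ such that, for all real $\Omega$,

$$\big(1+\Omega+\eta\min\{|\Omega|,\Omega^2\}\big)_+^{9/10}\le\big(1+\tfrac9{10}\Omega-\eta\min\{|\Omega|,\Omega^2\}\big)_+. \tag{5}$$

Any small $\eta$ works. Taylor expansion handles $\Omega$ near zero, growth rates handle large $\Omega$, and the left side vanishes for $\Omega\le-1.05$. On the remaining compact set, the inequality is strict at $\eta=0$.

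Put $\delta=L^{-13}$ and $\lambda=1+\delta$. Call the integer powers of $\lambda$ *grid points*, and for each grid point $\bar y$ call $(\bar y/\lambda,\bar y]$ a *cell*. The counting game starts with no weights and proceeds in rounds.

1. Pair the weights in each cell, leaving at most one unpaired.
2. An adversary chooses $\xi\in\mathbb R$. The two members of each pair change, with opposite signs, according to
$$y\longmapsto\big(y\pm\bar y^{2/3}\xi-\eta y\min\{1,\xi^2y^{-2/3}\}\big)_+. \tag{6}$$
3. If $|\xi|\ge1/64$, add at most $m$ weights equal to $64|\xi|$.
4. Delete all weights below $\varepsilon^5$.

**Lemma 9.** *Let $1\le m\le L^{O(1)}$ and $M\le1/\varepsilon$. As long as $\sum\xi^2\le M^2$, there are at most $N=12mL^{26}$ weights, and their sum is at most $CNM^3$.*

*Proof.* Put $B=mL^{25}$ and define

$$F(s)=\sum_yf(y/s),\qquad \tilde F(s)=\frac1K\sum_{j=0}^{K-1}F(\lambda^js).$$

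We prove by induction on the rounds that

$$\tilde F(s)\le B\log(\varepsilon^{-6}/s)\quad\text{for all grid points }s\le\varepsilon^{-5}. \tag{7}$$

Since $F$ is nonincreasing, (7) implies

$$F(s)\le B\log(\varepsilon^{-6}/s)+BK\delta\quad\text{for all }0<s\le\varepsilon^{-5}. \tag{8}$$

Taking $s=\varepsilon^5$ bounds the number of weights by $N$.

Taking the positive part in (6) adds at most $(\bar y^{2/3}|\xi|-y/2)_+\le C|\xi|^3$. A new weight is also at most $C|\xi|^3$. The linear terms cancel in pairs, so the sum grows by at most $CN|\xi|^3$ in a round. It therefore stays below $CNM^3\le\varepsilon^{-4}$.

This proves (7) for $s>\varepsilon^{-4}$. It also shows that at most $10L^{14}$ weights are unpaired. Now fix a grid point $s\le\varepsilon^{-4}$ and put $\zeta=|\xi|s^{-1/3}$.

*Large moves: $\zeta>L^{-5}$.* After the round, a pair contributes at most $2f_\zeta(\bar y/s)$ to $F(s)$. By Lemma 8 and (8), the new value of $F(s)$ is at most

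$$\int F(su/\lambda)\,d\mu(u)+10L^{14}+m\le B\log(\varepsilon^{-6}/s)-cBL^{-10}+O(BL^{-11}).$$

The same argument applies at each $\lambda^js$ with $j<K$. Averaging proves (7).

*Small moves: $\zeta\le L^{-5}$.* Let $S(s)=\sum_{y\le s}y/s$, and define $\tilde S$ by the same averaging as $\tilde F$. Weights above a grid point cannot increase their contribution to $F$ at that point. No pair straddles a grid point. Hence $\tilde F(s)$ increases by at most

$$CN\zeta^3-\tfrac\eta2\zeta^2\big(\tilde S(s)-10L^{14}\big)_+. \tag{9}$$

The first term is below $B\delta/4$, so we are done if (7) held with that much room.

Otherwise, (7) at $\lambda s$ gives $\tilde F(s)-\tilde F(\lambda s)\ge B\delta/2$. Since $F(s)-F(\lambda s)\le\delta S(\lambda s)$ and $0\le S\le N$, we obtain

$$\tilde S(s)\ge B/2-N/K\ge B/3.$$

As $N\zeta\le12BL^{-4}$, expression (9) is nonpositive. ∎

### 4.5. Controlling a stream

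We prove Proposition 4. If $\tau\le1$, apply Lemma 6 with $h=1$. Assume from now on that $\tau>1$, and put $h=\Lambda^2\tau^2\le\varepsilon^{-3}$. We pass the tokens through a finite tree of *pools*.

#### 4.5.1. One round in a pool

A pool receives a stream of type $(m,d,\theta,k)$ and spacing $h$, with $\theta\le1$ and $1/16\le d\le k\theta^2/16$. It runs consecutive rounds. Arriving tokens rest until the next round, in which they are *new*.

A pool with $k=h$ may also have *old* tokens. Each has a weight $y\ge\varepsilon^5$ and length at most $D=dy^{10/9}$. We require

$$d\,y_*^2\le c_1\theta^2h, \tag{10}$$

where $y_*\ge1$ bounds the weights and $c_1$ is a small constant. We verify (10) in Section 4.5.2.

Pair the old tokens as in the counting game. Unpaired ones rest during the round. With opposite signs within each pair, put

$$Y=\pm\tfrac{10}9D\bar y^{2/3}/y,\qquad Z=D+10|Y|/\theta,\qquad G=46Z^2/h.$$

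For a new token, put $D=d$, $Y=0$, $Z=17d/\theta$ and $G=2d$.

For old tokens, $|Y|$ is comparable to $dy^{7/9}$, so (10) gives $G\le Cc_1d\min\{y^{14/9},y^{2/9}\}$. Thus, for small $c_1$,

$$128G\le\eta\min\{|Y|,Y^2/D\}\quad\text{(old)},\qquad 22Z^2/h\le d/2\quad\text{(new)}. \tag{11}$$

In both cases, $8G\le k\theta^2$ and $he^{-K/2}\le\varepsilon^6\le Z\le h/4$.

The round has three stages.

1. For time $h$, each token uses the velocity $(iu-u^2)v$ with $u=Y/(\theta h)$. If $w$ is the mean of $v$ during this stage, its displacement is $iYw/\theta-Y^2w/(\theta^2h)$.
2. Run Lemma 5(a) on the incoming schedule, with $\omega=w/|w|$, chosen arbitrarily if $w=0$. Each token follows the fraction $8G/(k\theta^2)$ of that motion. Its length is now at most $Z$.
3. Apply Lemma 7, with $\Delta$ defined by this $w$.

All final lengths are at most $h$. Suppose that $\Delta<1/100$, and put $\xi=-(iw\cdot\alpha)/\theta$. Then $|w|\ge0.99$, and

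$$|\xi|\le5\Delta/\theta,\qquad |\alpha-\omega|\le2\theta|\xi|.$$

The second stage contributes at least $G(1-16|\xi|)$ in direction $\alpha$. Hence the final length is at most

$$\big(D+Y\xi+Y^2/(\theta^2h)+22Z^2/h-G(1-16|\xi|)\big)_+. \tag{12}$$

For a new token, (12) is at most $d(32|\xi|-1/2)_+$. It vanishes unless $|\xi|\ge1/64$, and in that case it can be given weight $64|\xi|$.

For a paired old token, use $16|\xi|-1/2\le128\min\{|\xi|,\xi^2\}$ and (11). With $\Omega=Y\xi/D$, expression (12) is at most

$$D\big(1+\Omega+\eta\min\{|\Omega|,\Omega^2\}\big)_+. \tag{13}$$

Since $|\Omega|\ge|\xi|y^{-1/3}$, inequality (5) shows that (6) is a valid update of its weight. A token of weight below $\varepsilon^5$ has length at most $h\varepsilon^5\le\varepsilon^2$ and is retired.

Thus rounds with $\Delta<1/100$ implement the counting game. At most $K+6$ batches arrive in any round. Indeed, the spacing bounds the arrivals in stages 1 and 3, and Lemma 5 allows at most two in stage 2.

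#### 4.5.2. Passing tokens between pools

Each pool produces a schedule with slot length $h$. Its slots are stage 1 and the $K+1$ consecutive parts of stage 3, in every round. Number the slots of one round from $0$ to $K+1$. The triangle inequality gives

$$\|v-w\|_{L^2(J_j)}\le\sum_{l=1}^j\sqrt{g_l}\qquad(1\le j\le K+1).$$

For an interval $I$ made of complete rounds, put $\Sigma^2=\sum\Delta^2$. It follows that

$$\Gamma(I)\ge h\Sigma^2/(K+1)^2. \tag{14}$$

At the end of certain such intervals, specified below, the pool passes on all its tokens except the waiting arrivals. It routes them as follows.

- If $\Sigma\ge1/100$, they go to a stream served by Lemma 6.
- Otherwise, they go to a child pool indexed by the largest power of two $\theta'\le\Sigma/(K+1)$.

By (14), each destination receives a stream with slot length and spacing $h$. Its angle parameter is $1/(100(K+1))$ in the first case and $\theta'$ in the second.

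The root receives the stream of Proposition 4 and passes on its survivors after every round. It has no old tokens, and (10) holds with $y_*=1$. If it passes anything to a child, then $\Sigma\ge\tau^{-1/2}/320$ and the lengths are at most $10\tau^{1/2}\Sigma$.

Call the root's children generation zero, and put $A=\tau^{1/20}$. We claim that for $0\le j\le10$, generation $j$ receives streams with

$$m\le L^{a_j},\qquad \theta\ge L^{-3}\tau^{-1/2}A^j,\qquad d=L^{a_j}\tau^{1/2}A^{7j/3}\theta, \tag{15}$$

where the constants $a_j\ge3$ do not depend on $a$. The preceding bounds prove this for $j=0$.

A pool of generation $j\le9$ passes on its tokens, and restarts its counting game, after the first round at which

$$\Sigma\ge\min\{1/100,\ 2(K+1)A\theta\}.$$

Here $\Sigma$ is accumulated since the previous restart. Before that last round, $\sum\xi^2\le(10(K+1)A)^2$. Lemma 9 therefore bounds the pool's population by $L^{O(1)}$ and its weights by $y_*=L^{O(1)}A^3$. By (15),

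$$d\,y_*^2/\theta^2\le L^{O(1)}\tau A^{4j/3+6}\le L^{O(1)}\tau^{19/10}.$$

For large $a$, this is at most $c_1h$. Induction on the rounds thus justifies (10) in every round, including the last.

If the batch goes to a child, then $\Sigma\ge2(K+1)A\theta$, so $\theta'\ge A\theta$. The last round has $\Delta<1/100$ and $|\xi|\le5\Sigma/\theta$. By (12) and (13), the passed tokens have length at most

$$Cd\,y_*^{7/9}\big(y_*^{1/3}+\Sigma/\theta\big)\le L^{O(1)}(d/\theta)A^{7/3}\theta'.$$

This proves (15) for the next generation.

In generation ten, $\theta\ge L^{-3}$ and all arriving lengths are at most $h$. We serve these streams by Lemma 6.

Each pool has $O(L)$ children, and the tree has bounded depth. The total population is therefore $L^{O(1)}$, with an exponent independent of $a$. Choosing $a$ large enough proves Proposition 4. ∎

### 4.6. The robots' controls

We prove Proposition 3. Take $\Lambda$ from Proposition 4 and put

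$$n=\lceil2L\Lambda\rceil+1,\qquad R=n^2,\qquad W=R^3L,\qquad X=\Lambda W.$$

#### 4.6.1. A reference direction

Divide time into phases. Phase $j$ has a unit reference direction $\omega_j$, starting with $\omega_0=1$. It ends when its duration $\ell_j$ satisfies

$$\ell_j\int_{\text{phase }j}|v-\omega_j|^2dt=W^2.$$

Let $\omega_{j+1}$ minimize $\int_{\text{phase }j}|v-\omega|^2dt$ over unit vectors $\omega$. Then $\ell_j\ge W/2$ and $|\omega_{j+1}-\omega_j|\le2W/\ell_j$. Write $\omega(t)$ for the current reference direction and $\Theta(I)$ for its total turning in $I$.

For each $\tau\in\{W,2W,4W,\dots\}$, consider the schedule of consecutive slots of length $\tau$, setting $\bar v_{-1}=1$. Define its *clock* $\mathcal C_\tau(I)$ as the sum of $\min\{g_j,W^2/\tau\}$ over the slots ending in $I$.

**Lemma 10.** *For every bounded interval $I$,*

$$\int_I|v-\omega|^2dt+W\Theta(I)\le C\Big(W+\sum_\tau\mathcal C_\tau(I)\Big).$$

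*Proof.* The left side is at most $CW+C\sum W^2/\ell_j$, summed over the phases contained in $I$. Call phase $j$ *good* if $\ell_j\le2\ell_{j-1}$. Along a run of other phases the summands decrease geometrically, so it suffices to count good phases.

For a good phase $j$, let $I'$ consist of that phase and the preceding $\min\{\ell_{j-1},4\ell_j\}$ units of time. We claim that every unit vector $w$ satisfies

$$\int_{I'}|v-w|^2dt\ge W^2/(25\ell_j).$$

Suppose not. The triangle inequality on phase $j$ gives $|w-\omega_j|\ge0.8W/\ell_j$. We obtain a contradiction from the earlier part of $I'$.

- If $\ell_{j-1}\le4\ell_j$, the minimizing property of $\omega_j$ gives $|w-\omega_j|\le0.6W/\ell_j$.
- If $\ell_{j-1}>4\ell_j$, the integral of $|v-\omega_j|^2$ on that part is at most $W^2/(4\ell_j)$. This gives $|w-\omega_j|\le0.35W/\ell_j$.

The claim follows. For arbitrary $w$, replacing it by a nearest unit vector loses at most a factor four.

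Choose a scale $\tau\in[5\ell_j,10\ell_j)$ and consecutive slots $J_l,J_{l+1}$ covering $I'$. Then

$$g_l+g_{l+1}\ge\int_{I'}|v-\bar v_l|^2dt\ge W^2/(100\ell_j).$$

The same lower bound holds after capping each term at $W^2/\tau$. Each slot is used by boundedly many phases. The used slots that end outside $I$ contribute $O(\sum_\tau W^2/\tau)=O(W)$. ∎

#### 4.6.2. Tracking

Each token belongs to one of the $n$ robots. For a given robot, let $z$ be the sum of its tokens divided by $2n$. While fewer than $n$ tokens are alive, convexity gives $|v+2\dot z|\le1$, and hence

$$|v+\dot z|\le1-|\dot z|^2/2. \tag{16}$$

Define

$$\varrho(\chi)=\frac R{|\sin\chi|+\varepsilon},\qquad \gamma(\chi)=\int_0^\chi ie^{iu}\varrho(u)\,du.$$

The curve $\gamma$ is closed, and $|\gamma|\le CRL$. Represent the robot's pose by

$$Q=E+z+x-\omega\gamma(\chi),\qquad e^{i\psi}=\omega e^{i\chi}, \tag{17}$$

starting from $x=0$ and $\chi=0$. The vector $x$ is the lost ground not yet recorded in a token.

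Put $\sigma=\varepsilon+|\dot z|^2/2$. While the reference direction is constant, use

$$p=\frac{v+\dot z-\sigma x/\max\{1,|x|\}}{\sqrt{1+\varrho^{-2}}},\qquad \dot x=p-v-\dot z,\qquad \dot\chi=\frac{p\cdot ie^{i\psi}}\varrho.$$

These equations are Lipschitz in $(x,\chi)$. They give $\dot Q=(p\cdot e^{i\psi})e^{i\psi}$ and, by (16),

$$|\nu|+|\dot\psi|\le|p|\sqrt{1+\varrho^{-2}}\le1+\varepsilon.$$

The motion is therefore feasible. Whenever $|x|\ge1$, it also satisfies

$$\tfrac d{dt}|x|\le\varrho^{-2}-\sigma. \tag{18}$$

When the reference changes by an angle $\vartheta$, the robot rotates in place by $\vartheta$ at unit rate. In (17), $\omega$ rotates with it and $\chi$ stays fixed. This takes less than a phase and changes $x$ by at most $CRL|\vartheta|$.

To bound the loss in (18), put $V(\chi)=\int_0^\chi\varrho(u)\sin u\,du$. This function lies in $[0,\pi R]$ and is constant during rotations in place. While the robot drives,

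$$\dot V=\sin\chi\,(p\cdot ie^{i\psi})\le-\tfrac12\sin^2\chi+\tfrac12|p-\omega|^2.$$

We also have

$$|p-\omega|^2\le C(|v-\omega|^2+\sigma+\varrho^{-2}),\qquad \varrho^{-2}\le2R^{-2}(\sin^2\chi+\varepsilon^2).$$

Integrating over the driving times in any interval, and using that $R$ is large, gives

$$\int\varrho^{-2}dt\le1+CR^{-2}\int|v-\omega|^2dt+\tfrac12\int\sigma\,dt. \tag{19}$$

#### 4.6.3. Creating and retiring tokens

Each scale $\tau\le1/\varepsilon$ *fires* whenever its clock has gained at least $2X$ since its previous firing, or since time zero. There are at most $2L$ such scales. At a firing, the next robot in cyclic order creates the token $2nx$ and resets $x$ to zero. The token joins the stream of that scale.

When a token is retired, its contribution to $z$ is transferred back to $x$. Neither operation changes the pose (17).

Between consecutive firings of one scale, at least $2X\tau^2/W^2$ time passes and $\Gamma\ge2X-W\ge X$. After dividing lengths and times by $X$, Proposition 4 therefore applies, provided that every created token has length at most $X/16$. In that case fewer than $n$ tokens are alive, and each retired token has length at most $X\varepsilon^2$.

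We verify the length condition by induction over the firings. Fix a robot, and let $I$ run from the last time at which $|x|\le1$ to the present. This robot has not been reset inside $I$, so $I$ contains $O(n)$ firings. A clock gains at most $3X$ from one firing to the next. Thus

$$\sum_{\tau\le1/\varepsilon}\mathcal C_\tau(I)\le CnX.$$

For the other scales, the cap gives

$$\sum_{\tau>1/\varepsilon}\mathcal C_\tau(I)\le1+2W^2\varepsilon^2|I|.$$

At most $n+2L(1+|I|)$ tokens are retired in $I$. They change $x$ by at most $1+\varepsilon|I|/4$. Combining (18), (19) and Lemma 10, and using $RL=W/R^2$, we obtain

$$|x|\le3+CR^{-2}\Big(\int_I|v-\omega|^2dt+W\Theta(I)\Big)-\frac{\varepsilon|I|}4\le\frac{CnX}{R^2}.$$

Since $R=n^2$, the next token has length $2n|x|\le X/16$. This closes the induction.

At every time, some robot owns no token. By (17), its distance to the OA is at most $|x|+CRL\le X$. Both $n$ and $X$ are $L^{O(1)}$, which proves Proposition 3. ∎

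## 5. Characterization of the solution based on $\rho_v$ and $n$

We now prove Theorem 1.

**Sufficient team sizes.** Proposition 3 extends to an OA of speed at most one. During $[j,j+1]$, let a fictitious agent move from $E(j-1)$ to $E(j)$ along a path of length one, where $E(-1)=0$. It has unit speed, stays within distance two of the OA, and depends only on sampled positions. The robots play against this agent.

Next, replace each robot by $O(1+(X+2)^2/r^2)$ translated copies using identical wheel commands. Place them so that their detection disks cover the disk of radius $X+3+2r$ about the original robot. For a suitable absolute $q$ and small $\varepsilon$, the whole team has at most $L^q$ members.

Since $1/(1-\varepsilon)\ge1+\varepsilon$, a change of time scale shows that this team watches any path of speed at most $1-\varepsilon$ forever. It also covers every point within $1+2r$ of that path. This proves the upper bound in (b).

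For $\rho_v=1$, apply the strategy to $(1-\varepsilon)E$. This path stays within distance one of $E$ until time $1/\varepsilon$. Taking $L=n^{1/q}$ proves the lower bound in (a).

For $\rho_v=1+\varepsilon$, apply it to $\frac{1-\varepsilon}{1+\varepsilon}E$. This path stays within $2r$ of $E$ until time $r/\varepsilon$, which proves the upper bound in (c).

**Necessary team sizes.** The upper bound in (a) is Proposition 2.

Suppose that $n$ robots watch every path of speed at most $\rho_v=1\pm\varepsilon$ until time $r/(2\varepsilon)$. Against a path $E$ of speed at most one, they can apply their strategy to $\rho_vE$. They then keep $E$ within distance $2r$ until that time. Proposition 2, with radius $2r$, gives

$$r/(2\varepsilon)\le e^{Cn}.$$

Hence $n\ge c\log(1/\varepsilon)$ for small $\varepsilon$, which proves the lower bounds in (b) and (c). ∎

## 6. Conclusions and future work

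In the obstacle-free plane, no fixed team of DDRs can watch an equally fast OA forever. Nevertheless, a team that is polylogarithmic in the required surveillance time suffices, and a logarithmic one is necessary. The same bounds, in terms of the inverse speed gap, describe the cost of matching an omnidirectional pursuer against a slightly slower or slightly faster OA.

Our exponent $q$ is large, and the construction is an asymptotic guarantee rather than a practical controller. The main remaining question is whether $O(\log T)$ robots suffice for time $T$ at equal speeds. The strategy also sends robots far from the OA and allows them to overlap, so it would be useful to determine the effect of limited communication range and collision avoidance.

## References

[1] R. Saavedra, U. Ruiz. A surveillance game between a differential drive robot and an omnidirectional agent: The case of a faster evader. arXiv:2409.08414, 2024.

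[2] U. Ruiz. A game of surveillance between an omnidirectional agent and a differential drive robot. *International Journal of Control* 95, 2022.

[3] J. Lewin, J. V. Breakwell. The surveillance-evasion game of degree. *Journal of Optimization Theory and Applications* 16, 1975.

[4] R. Murrieta-Cid, U. Ruiz, J. L. Marroquin, J.-P. Laumond, S. Hutchinson. Tracking an omnidirectional evader with a differential drive robot. *Autonomous Robots* 31, 2011.

[5] J. Rubio, U. Ruiz. Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game. arXiv:2611.35754, 2026.

[6] P. Braun, D. Coutinho, T. L. Molloy, I. Shames. Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers. arXiv:2607.21087, 2026.

[7] S. D. Bopardikar, F. Bullo, J. P. Hespanha. A cooperative homicidal chauffeur game. *Automatica* 45, 2009.

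[8] B. N. Pshenichnyi. Simple pursuit by several objects. *Cybernetics* 12, 1976.

[9] F. L. Chernous'ko. A problem of evasion from many pursuers. *Journal of Applied Mathematics and Mechanics* 40, 1976.

[10] M. Abrahamsen, J. Holm, E. Rotenberg, C. Wulff-Nilsen. Best laid plans of lions and men. arXiv:1703.03687, 2017.

[11] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B* 23, 1977.

[12] J. Spencer. Ulam's searching game with a fixed number of lies. *Theoretical Computer Science* 95, 1992.
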